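\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof of the dynamic programming principle under
$G$-expectation with one non-degenerate component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We give a simpler proof of X.~Li's dynamic programming
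principle for control problems driven by a possibly degenerate $G$-Brownian
motion. The assumptions are unchanged: Lipschitz dynamics, locally Lipschitz
costs of quadratic growth, a compact control domain, and one non-degenerate
component of the noise. The proof uses neither implied partitions nor PDE
estimates of the capacity. Freezing the past shows that the value function is
deterministic, and this step needs no non-degeneracy. One explicit stochastic
integral, which is Gaussian under every representing measure, then lets us
choose approximately the better of two controls, and the principle follows by
monotone convergence. We also recover the characterization of the value
function as the viscosity solution of the HJB equation, unique in a class that
contains all continuous functions of polynomial growth.

\textbf{Key words}. $G$-expectation, Degenerate $G$-Brownian motion, Dynamic
programming principle, Hamilton-Jacobi-Bellman equation

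\textbf{AMS subject classifications.} 93E20, 60H10, 49L25

\section{Introduction}

Peng's $G$-expectation $\E$ (see \cite{P2019}) describes volatility uncertainty
as an upper expectation over a family of probability measures, in general not
dominated by any single measure. Its spaces $L_G^p$ and $M_G^p$ are closures of
Lipschitz functionals of the $G$-Brownian motion $B$, and they need not contain
the indicator of a given event. This obstructs the classical proofs of the
dynamic programming principle (DPP), since a control obtained by switching on
an event may fail to be admissible.

For non-degenerate $G$, Hu, Wang and Zheng \cite{HWZ} used barriers for a fully
nonlinear PDE to show that indicators of boxes, evaluated at $B_t$, belong to
$L_G^p$. From this, Hu and Ji \cite{HJ} approximated every admissible control
by controls built on finite partitions, and derived the DPP and the
Hamilton-Jacobi-Bellman (HJB) equation. Hu, Ji and Li \cite{HJL} shortened the
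argument by approximating the state with simple random variables, still relying
on \cite{HWZ} and on the approximation of controls. For a degenerate component
of $B$, indicators of intervals are no longer in $L_G^p$ (see \cite{LL}).
Li \cite{Li} treated the case in which at least one component $B^{i^*}$ is
non-degenerate. The proof there changes coordinates so that every component is
non-degenerate, applies \cite{HWZ}, constructs product partitions of the past
and the future, and projects the resulting controls onto the control domain. We
know of no other proof in this setting.

Here we prove the three theorems of \cite{Li} (Theorems 4.5, 4.7 and 5.3 there)
under the same assumptions (H1)--(H3), which are recalled in Section 3. None of
the constructions just listed is needed. Let $J(t,\xi,u)$ be the cost of the
control $u$ started at time $t$ from the state $\xi$, and let $V$ be the value
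function. The argument has two steps.

\begin{description}
\item[(a)] When the path up to time $t$ is frozen, an admissible control
becomes an admissible control that depends only on later increments. Hence $V$
is deterministic and $J(t,\xi,u)\geq V(t,\xi)$. This step works for every $G$.

\item[(b)] If $B^{i^*}$ is non-degenerate, $r<t$ and $\kappa>0$ is small, then
\[
\int_r^t\big(\kappa-\langle B^{i^*}\rangle_s+\langle B^{i^*}\rangle_r\big)^+
dB^{i^*}_s
\]
has the law $N(0,\kappa^3/3)$ under every measure representing $\E$, and is
independent of the path up to time $r$. Perturbing by a small multiple of it
makes the choice between two controls admissible. The $L_G^1$-closure of the
set of costs is therefore stable under minima, and so it contains $V(t,\xi)$.
\end{description}

The DPP follows from (a), (b) and the tower property. The results we quote are
basic facts of $G$-stochastic calculus, the usual moment estimates for
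$G$-SDEs and, for uniqueness only, the Crandall--Ishii lemma.

The ideas behind both steps have a history. Freezing the past is a standard
device, used in \cite{FS} for games and in \cite{NvH} for sublinear
expectations. Our passage from constant to random initial states is close to
Theorem 4.5 in \cite{HJL}. Reaching an essential infimum through a directed
family is classical on a probability space (see \cite{Neveu}, and \cite{BY} for
a use in dynamic programming). The Gaussian integral is a form of the
Dambis--Dubins--Schwarz time change \cite{RY}. Wang and Zheng \cite{WZ} applied
that time change to the running maximum of $B$, and they too obtained
indicators as limits of Lipschitz functions, by means of a PDE estimate. What
we add is the observation that this integral is an element of $L_G^2$ which
makes the costs approximately directed, and that together with (a) this
replaces the partition method. The derivation of the HJB equation follows
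\cite{Li}, with a constant control in place of a measurable selection. For
uniqueness, \cite{Li} refers to \cite{BBP}; we write out the standard argument
and claim no novelty for it.

Sections 2 and 3 fix the notation and state the control problem. Section 4
contains steps (a) and (b) and the DPP. Section 5 treats the HJB equation.

\section{Preliminaries}

The facts in this section hold for degenerate as well as non-degenerate $G$;
see \cite{P2019,DHP}. Repeated indices $i,j$ are summed, and $\mathbb{S}_d$ is
the space of symmetric $d\times d$ matrices.

Fix $T>0$ and a nonempty bounded convex set $\Sigma\subset\mathbb{S}_d$ of
nonnegative matrices, and put
\[
G(A)=\tfrac12\sup_{\gamma\in\Sigma}\mathrm{tr}[A\gamma],\qquad
\underline{\sigma}_i^2=\inf_{\gamma\in\Sigma}\gamma_{ii}\quad\text{(no sum)}.
\]
Under the $G$-expectation $\E$, the canonical process $B$ on
$\Omega_T=C_0([0,T];\R^d)$ is a $G$-Brownian motion. Its natural filtration is
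$(\mathcal{F}_t)$. We write $Lip(\Omega_t)$ for the bounded Lipschitz functions
of finitely many $B_s$ with $s\leq t$, and $L_G^p(\Omega_t)$ for its completion
in the norm $(\E[|X|^p])^{1/p}$. A \emph{simple process} on $[t,T]$ is a finite
sum $\sum_k\xi_kI_{[t_k,t_{k+1})}$ with $t=t_0<\dots<t_N=T$ and
$\xi_k\in Lip(\Omega_{t_k})$. Completing the simple processes in the norm
\[
\|\eta\|=\Big(\E\Big[\int_t^T|\eta_s|^2ds\Big]\Big)^{1/2}
\]
gives $M_G^2(t,T)$. If only functions of the increments $B_s-B_t$, $s\geq t$,
are allowed, the same constructions give $L_G^p(\Omega_T^t)$ and
$M_G^{2,t}(t,T)$. All these spaces are separable. Indeed, a countable set of
times suffices because $s\mapsto B_s$ is continuous in $L_G^p$, and a countable
set of Lipschitz functions suffices because bounded, locally uniform
convergence of the functions implies convergence in $L_G^p$.

The conditional $G$-expectation $\E_t:L_G^1(\Omega_T)\to L_G^1(\Omega_t)$ is
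monotone and sublinear. It has the tower property and satisfies the H\"older
and Minkowski inequalities. For $\xi\in L_G^1(\Omega_t)$ we have
$\E_t[\xi+X]=\xi+\E_t[X]$, and also $\E_t[\xi X]=\xi\E_t[X]$ if $\xi$ is
bounded and nonnegative. If $Y$ is a finite vector of values of $B$ up to time
$t$, $Y'$ is a finite vector of increments after $t$, and $\varphi$ is bounded
and Lipschitz, then by definition
\begin{equation}\label{cond}
\E_t[\varphi(Y,Y')]=\E[\varphi(y,Y')]\big|_{y=Y}.
\end{equation}
In particular, $\E_t=\E$ on $L_G^1(\Omega_T^t)$.

\begin{theorem}\label{rep}
(\cite{DHP}) There is a weakly compact family $\cP$ of probability measures on
$\Omega_T$ with $\E[X]=\sup_{P\in\cP}E_P[X]$ for $X\in L_G^1(\Omega_T)$. If
$X_k\in L_G^1(\Omega_T)$ and $X_k\downarrow0$ q.s., then $\E[X_k]\downarrow0$.
\end{theorem}

Here q.s.\ means outside a polar set, that is, a set which is null for every
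$P\in\cP$. We regard $L_G^p(\Omega_t)$ as the closure of $Lip(\Omega_t)$ among
Borel random variables for the norm $(\sup_PE_P[|X|^p])^{1/p}$, and likewise
for processes. Objects at distance zero are identified.

Under each $P\in\cP$, the process $B$ is a martingale, and the $G$-It\^o
integrals and the quadratic variation $\langle B\rangle$ agree with the
classical ones. Quasi-surely, $\langle B\rangle$ is Lipschitz in time with a
constant depending only on $G$, and
\begin{equation}\label{qv}
\langle B^i\rangle_t-\langle B^i\rangle_r\geq\underline{\sigma}_i^2(t-r)
\quad\text{for }r\leq t,\ i\leq d.
\end{equation}
Finally, for $\eta\in M_G^2(r,t;\mathbb{S}_d)$, Proposition 4.1.4 in
\cite{P2019} gives
\begin{equation}\label{K}
\E\Big[\frac12\int_r^t\eta_s^{ij}\,d\langle B^i,B^j\rangle_s
-\int_r^tG(\eta_s)\,ds\Big]=0.
\end{equation}

\section{Formulation of the control problem}

The control domain $U\subset\R^m$ is nonempty and compact, and need not be
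convex. The admissible controls are the $U$-valued elements of
$M_G^2(t,T;\R^m)$, and they form the set $\cU[t,T]$. Those which belong to
$M_G^{2,t}(t,T;\R^m)$ form the subset $\cU^t[t,T]$.

The coefficients $b$, $h_{ij}$ (with values in $\R^n$), $\sigma$ (with values
in $\R^{n\times d}$) and $f$, $g_{ij}$ (real-valued) are defined on
$[0,T]\times\R^n\times U$, and $\Phi$ is a real function on $\R^n$. The
assumptions are those of \cite{Li}.

\begin{description}
\item[(H1)] For some $L>0$ and all $s,x,x',a,a'$,
\begin{align*}
|\psi(s,x,a)-\psi(s,x',a')|&\leq L(|x-x'|+|a-a'|),&&\psi=b,h_{ij},\sigma,\\
|\psi(s,x,a)-\psi(s,x',a')|&\leq L\big((1+|x|+|x'|)|x-x'|+|a-a'|\big),
&&\psi=f,g_{ij},\Phi.
\end{align*}
\item[(H2)] The coefficients are continuous in $s$, and $h_{ij}$, $g_{ij}$ are
symmetric in $(i,j)$.
\item[(H3)] $\underline{\sigma}_{i^*}^2>0$ for some $i^*\leq d$.
\end{description}

For $\xi\in L_G^2(\Omega_t;\R^n)$ and $u\in\cU[t,T]$, the state
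$X=X^{t,\xi,u}$ solves
\begin{equation}\label{sde}
dX_s=b(s,X_s,u_s)ds+h_{ij}(s,X_s,u_s)d\langle B^i,B^j\rangle_s
+\sigma(s,X_s,u_s)dB_s,\qquad X_t=\xi.
\end{equation}
The running cost up to time $\tau$ and the total cost are
\begin{align*}
R_\tau^{t,\xi,u}&=\int_t^\tau f(s,X_s,u_s)ds
+\int_t^\tau g_{ij}(s,X_s,u_s)d\langle B^i,B^j\rangle_s,\\
J(t,\xi,u)&=\E_t\big[\Phi(X_T^{t,\xi,u})+R_T^{t,\xi,u}\big].
\end{align*}
We shall measure processes on $[t,T]$ by the conditional norm
\[
\rho(\eta)=\Big(\E_t\Big[\int_t^T|\eta_s|^2ds\Big]\Big)^{1/2}.
\]
It satisfies the triangle inequality q.s.\ and $\E[\rho(\eta)]\leq\|\eta\|$,
and it equals $\|\eta\|$ on $M_G^{2,t}(t,T)$. The letter $C$ denotes constants
that depend only on the data of the problem and on the exponent $p$, where one
occurs.

\begin{theorem}\label{sdeest}
(\cite{P2019,HJ}) Under (H1) and (H2), equation \eqref{sde} has a unique
solution in $M_G^2(t,T;\R^n)$. For $p\geq2$, $\xi,\xi'\in L_G^p(\Omega_t;\R^n)$,
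$u,u'\in\cU[t,T]$ and $s\in[t,T]$,
\begin{align*}
\E_t\big[|X_s^{t,\xi,u}-X_s^{t,\xi',u'}|^2\big]
&\leq C\big(|\xi-\xi'|^2+\rho(u-u')^2\big),\\
\E_t\big[|X_s^{t,\xi,u}-\xi|^p\big]&\leq C(1+|\xi|^p)(s-t)^{p/2}.
\end{align*}
\end{theorem}

Write $X,X'$ for the two states and
$D_s=(1+|X_s|+|X'_s|)|X_s-X'_s|$. By (H1), the two costs differ by at most
$C(\E_t[D_T]+\int_t^T\E_t[D_s]ds+\rho(u-u'))$. The conditional H\"older
inequality and Theorem \ref{sdeest} with $p=2$ therefore give
\begin{equation}\label{stab}
|J(t,\xi,u)-J(t,\xi',u')|\leq C(1+|\xi|+|\xi'|)\big(|\xi-\xi'|+\rho(u-u')\big)
\quad\text{q.s.}
\end{equation}
Since $\Phi$, $f$, $g_{ij}$ grow at most quadratically, we also have
$|J(t,\xi,u)|\leq C(1+|\xi|^2)$.

\begin{definition}\label{value}
(\cite{HJ}) A variable $\zeta\in L_G^2(\Omega_t)$ is the essential infimum of a
family of random variables if it is q.s.\ below each member of the family, and
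q.s.\ above every random variable with this property. The value function is
\[
V(t,x)=\essinf_{u\in\cU[t,T]}J(t,x,u),\qquad(t,x)\in[0,T]\times\R^n.
\]
\end{definition}

Clearly $V(T,\cdot)=\Phi$. For $t<T$, the existence of $V(t,x)$ is part of what
must be proved.

\section{Dynamic programming principle}

Fix $t<T$. By separability, we may choose a sequence $(v^l)_{l\geq1}$ that is
dense in $\cU^t[t,T]$. The first lemma says that, given the past, this sequence
comes arbitrarily close to any admissible control.

\begin{lemma}\label{freeze}
For every $u\in\cU[t,T]$, we have $\inf_l\rho(u-v^l)=0$ q.s.
\end{lemma}

\begin{proof}
The coefficients of a simple process $\eta$ on $[t,T]$ have the form
$\varphi(Y,Y')$ of \eqref{cond}. Replacing $Y$ by $Y(\omega)$ gives a simple
process $\eta^\omega\in M_G^{2,t}(t,T;\R^m)$. For a Lipschitz function
$\psi:\R^m\to\R$ and $v\in M_G^{2,t}(t,T;\R^m)$,
\begin{equation}\label{section}
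\rho\big(\psi(\eta-v)\big)(\omega)=\|\psi(\eta^\omega-v)\|
\quad\text{for $\omega$ outside a polar set.}
\end{equation}
For simple $v$ this is \eqref{cond}. It extends to all $v$ because, when $v$ is
replaced by $v'$, each side changes by at most a constant times $\|v-v'\|$.

Choose simple processes $\eta^k$ with $\sum_k\|u-\eta^k\|<\infty$, and let
$\varepsilon_k=\rho(u-\eta^k)$. The sum $\sum_k\varepsilon_k$ is integrable
under every $P\in\cP$, so $\varepsilon_k\to0$ q.s. Note that
$\dist(\eta^k,U)\leq|\eta^k-u|$. By \eqref{section} and the triangle
inequality, for $\omega$ outside one polar set and all $k,k',l$,
\begin{align*}
\|\eta^{k,\omega}-\eta^{k',\omega}\|
&\leq\varepsilon_k(\omega)+\varepsilon_{k'}(\omega),\\
\|\dist(\eta^{k,\omega},U)\|&\leq\varepsilon_k(\omega),\\
\rho(u-v^l)(\omega)&\leq\varepsilon_k(\omega)+\|\eta^{k,\omega}-v^l\|.
\end{align*}
By the first line, $\eta^{k,\omega}$ has a limit $u^\omega$ in
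$M_G^{2,t}(t,T;\R^m)$. By the second, $u^\omega\in\cU^t[t,T]$. By the third,
$\inf_l\rho(u-v^l)(\omega)\leq\inf_l\|u^\omega-v^l\|=0$.
\end{proof}

\begin{theorem}\label{det}
Assume (H1) and (H2). Then $V(t,x)$ exists, is deterministic, and satisfies
\begin{gather}
V(t,x)=\inf_{v\in\cU^t[t,T]}J(t,x,v),\label{Vinf}\\
|V(t,x)-V(t,x')|\leq C(1+|x|+|x'|)|x-x'|,\qquad|V(t,x)|\leq C(1+|x|^2).
\label{Vlip}
\end{gather}
Moreover, for $\xi\in L_G^2(\Omega_t;\R^n)$ and $u\in\cU[t,T]$,
\begin{equation}\label{lower}
J(t,\xi,u)\geq\inf_lJ(t,\xi,v^l)=V(t,\xi)\quad\text{q.s.}
\end{equation}
\end{theorem}

\begin{proof}
For $x\in\R^n$ and $v\in\cU^t[t,T]$, the Picard iterates for \eqref{sde} stay
in $M_G^{2,t}(t,T;\R^n)$. Hence
$\Phi(X_T^{t,x,v})+R_T^{t,x,v}\in L_G^1(\Omega_T^t)$, and $J(t,x,v)$ is a
number. Let $W(x)$ be the right-hand side of \eqref{Vinf}. By \eqref{stab} and
the growth bound on $J$, we have $W(x)=\inf_lJ(t,x,v^l)$, and $W$ obeys the
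bounds \eqref{Vlip}.

The inequality in \eqref{lower} follows from Lemma \ref{freeze} and
\eqref{stab} with $\xi'=\xi$, $u'=v^l$. Again by \eqref{stab}, outside one
polar set,
\[
\big|\inf_lJ(t,\xi,v^l)-W(x)\big|\leq C(1+|\xi|+|x|)|\xi-x|
\quad\text{for all }x\in\mathbb{Q}^n.
\]
Letting $x\to\xi(\omega)$ proves \eqref{lower} with $W(\xi)$ in place of
$V(t,\xi)$. For $\xi=x$, this says that $W(x)$ is a lower bound of all the
costs and is the infimum of countably many of them. So it is their essential
infimum.
\end{proof}

\begin{remark}
Theorem \ref{det} does not use (H3). Random admissible controls are available
without (H3), even for $U=\{0,1\}$ (compare the discussion before (H3) in
\cite{Li}). For $\theta\in Lip(\Omega_t)$, the process $I_{\{s<\theta\}}$ is
the limit of $(k(\theta-s)^+)\wedge1$ in $M_G^2(t,T)$.
\end{remark}

It remains to approach the lower bound in \eqref{lower} in $L_G^1$ by costs of
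admissible controls. Assumption (H3) enters only through the next lemma.

\begin{lemma}\label{gauss}
Assume (H3), and let $t>0$. For every $Y\in L_G^1(\Omega_t)$ and
$\varepsilon>0$, there is a $\zeta\in L_G^2(\Omega_t)$ with
$\E[|Y-\zeta|]<\varepsilon$ and $I_{\{\zeta>0\}}\in L_G^2(\Omega_t)$.
\end{lemma}

\begin{proof}
Approximate $Y$ by some $\varphi(B_{t_1},\dots,B_{t_N})\in Lip(\Omega_t)$, and
replace each $t_k$ by $t_k\wedge r$ with $r<t$ close to $t$. This gives
$Y_0\in Lip(\Omega_r)$ with $\E[|Y-Y_0|]<\varepsilon$. For $s\in[r,t]$, put
\[
\kappa=\underline{\sigma}_{i^*}^2(t-r)>0,\qquad
Q_s=\langle B^{i^*}\rangle_s-\langle B^{i^*}\rangle_r,\qquad
Z_s=\int_r^s(\kappa-Q_{s'})^+dB^{i^*}_{s'}.
\]
The integrand is a Lipschitz function of $Q\in M_G^2(r,t)$, so
$Z_t\in L_G^2(\Omega_t)$. Fix $P\in\cP$. The process $Q$ is continuous and
nondecreasing, with $Q_r=0$ and, by \eqref{qv}, $Q_t\geq\kappa$. Hence
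\[
\langle Z\rangle_t=\int_r^t\big((\kappa-Q_s)^+\big)^2dQ_s
=\int_0^\kappa(\kappa-q)^2dq=\frac{\kappa^3}{3}.
\]
For $\theta\in\R$, the local martingale
$\exp(\mathrm{i}\theta Z_s+\frac12\theta^2\langle Z\rangle_s)$ is thus bounded,
and
\[
E_P[e^{\mathrm{i}\theta Z_t}\mid\mathcal{F}_r]=e^{-\theta^2\kappa^3/6}.
\]
So, under $P$, the variable $Z_t$ has the law $N(0,\kappa^3/3)$ and is
independent of $Y_0$.

Let $\zeta=Y_0+\lambda Z_t$, with $\lambda>0$ so small that
$\E[|Y-\zeta|]<\varepsilon$. Under every $P\in\cP$, $\zeta$ has a density
bounded by $c=(2\pi\lambda^2\kappa^3/3)^{-1/2}$. Therefore
\[
\sup_{P\in\cP}E_P\big[|I_{\{\zeta>0\}}-(k\zeta^+)\wedge1|^2\big]
\leq\sup_{P\in\cP}P(0<\zeta<1/k)\leq c/k.
\]
Since $(k\zeta^+)\wedge1\in L_G^2(\Omega_t)$, the same holds for
$I_{\{\zeta>0\}}$.
\end{proof}

\begin{lemma}\label{attain}
Assume (H1)--(H3), and let $0<t<T$ and $\xi\in L_G^2(\Omega_t;\R^n)$. Then
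$V(t,\xi)$ belongs to the closure $\cK$ of $\{J(t,\xi,u):u\in\cU[t,T]\}$ in
$L_G^1(\Omega_t)$.
\end{lemma}

\begin{proof}
Write $J(u)=J(t,\xi,u)$. Given $u,u'\in\cU[t,T]$ and $\varepsilon>0$, apply
Lemma \ref{gauss} to $Y=J(u)-J(u')$, and set
\[
A=\{\zeta>0\},\qquad w=I_Au'+I_{A^c}u.
\]
The control $w$ is admissible because $I_A\in L_G^2(\Omega_t)$ and $u,u'$ are
bounded. We have $\rho(w-u)=I_A\rho(u-u')$ and $\rho(w-u')=I_{A^c}\rho(u-u')$.
So \eqref{stab} gives $J(w)=J(u)$ on $A^c$ and $J(w)=J(u')$ on $A$, and
\[
0\leq J(w)-J(u)\wedge J(u')=Y^+-YI_{\{\zeta>0\}}\leq|Y-\zeta|.
\]
The last inequality holds because its left-hand side equals $|Y|$ when exactly
one of $Y,\zeta$ is positive, and vanishes otherwise. Thus
$J(u)\wedge J(u')\in\cK$. As the minimum is continuous in $L_G^1$, the set
$\cK$ is stable under finite minima.

In particular, $\min_{l\leq N}J(v^l)\in\cK$. By \eqref{lower}, these variables
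decrease q.s.\ to $V(t,\xi)$, which is in $L_G^1(\Omega_t)$ by \eqref{Vlip}.
By Theorem \ref{rep}, they converge in $L_G^1$.
\end{proof}

We can now prove the DPP.

\begin{theorem}\label{dpp}
Assume (H1)--(H3). For $t<T$, $0\leq\delta\leq T-t$ and $x\in\R^n$,
\begin{align*}
V(t,x)&=\essinf_{u\in\cU[t,t+\delta]}
\E_t\big[V(t+\delta,X_{t+\delta}^{t,x,u})+R_{t+\delta}^{t,x,u}\big]\\
&=\inf_{v\in\cU^t[t,t+\delta]}
\E\big[V(t+\delta,X_{t+\delta}^{t,x,v})+R_{t+\delta}^{t,x,v}\big].
\end{align*}
\end{theorem}

\begin{proof}
Let $\tau=t+\delta$. The case $\tau=t$ is trivial and the case $\tau=T$ is
Theorem \ref{det}, so let $t<\tau<T$. By \eqref{Vlip}, Theorem \ref{det}
applies to the problem with horizon $\tau$ and terminal cost $V(\tau,\cdot)$.
Hence the two right-hand sides exist and are equal. Call their value
$\tilde V$.

For $u\in\cU[t,T]$, uniqueness for \eqref{sde} and the tower property give
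\begin{equation}\label{flow}
J(t,x,u)=\E_t\big[J(\tau,X_\tau^{t,x,u},u|_{[\tau,T]})+R_\tau^{t,x,u}\big].
\end{equation}
Applying \eqref{lower} at time $\tau$ and taking the infimum over
$u\in\cU^t[t,T]$, we get $V(t,x)\geq\tilde V$.

Conversely, let $v\in\cU^t[t,\tau]$ and $\xi=X_\tau^{t,x,v}$. Following $v$ by
any $w\in\cU[\tau,T]$ gives an element of $\cU[t,T]$, so \eqref{flow} yields
\[
V(t,x)\leq\E\big[J(\tau,\xi,w)+R_\tau^{t,x,v}\big].
\]
By Lemma \ref{attain} at time $\tau$, we may let $J(\tau,\xi,w)$ tend to
$V(\tau,\xi)$ in $L_G^1$. Taking the infimum over $v$ gives
$V(t,x)\leq\tilde V$.
\end{proof}

Continuity in time follows as in \cite{Li}.

\begin{proposition}\label{time}
Under (H1)--(H3), $|V(t,x)-V(t+\delta,x)|\leq C(1+|x|^2)\sqrt\delta$ for
$0\leq t\leq t+\delta\leq T$ and $x\in\R^n$.
\end{proposition}

\begin{proof}
By Theorem \ref{dpp}, the left-hand side is at most the supremum over $v$ of
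\[
\E\big[|V(t+\delta,X_{t+\delta}^{t,x,v})-V(t+\delta,x)|\big]
+\E\big[|R_{t+\delta}^{t,x,v}|\big].
\]
By \eqref{Vlip}, Theorem \ref{sdeest} and H\"older's inequality, these two
terms are bounded by $C(1+|x|^2)\sqrt\delta$ and $C(1+|x|^2)\delta$.
\end{proof}

\section{HJB equation}

For $(t,x,p,A,a)\in[0,T]\times\R^n\times\R^n\times\mathbb{S}_n\times U$, with
the coefficients evaluated at $(t,x,a)$, put
\begin{align*}
F_{ij}(t,x,p,A,a)&=(\sigma^TA\sigma)_{ij}+2\langle p,h_{ij}\rangle+2g_{ij},\\
H(t,x,p,A,a)&=G(F(t,x,p,A,a))+\langle p,b\rangle+f.
\end{align*}
The function $\cH(t,x,p,A)=\min_{a\in U}H(t,x,p,A,a)$ is continuous, and the
HJB equation is
\begin{equation}\label{hjb}
\partial_tV+\cH(t,x,\partial_xV,\partial_{xx}^2V)=0,\qquad V(T,\cdot)=\Phi.
\end{equation}

\begin{definition}\label{visc}
(\cite{CIL}) A continuous function $W$ on $[0,T]\times\R^n$ is a viscosity
subsolution of \eqref{hjb} if $W(T,\cdot)\leq\Phi$ and
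$\partial_t\phi+\cH(t,x,\partial_x\phi,\partial_{xx}^2\phi)\geq0$ at $(t,x)$
whenever $t<T$, $\phi$ is smooth, $\phi(t,x)=W(t,x)$ and $\phi\geq W$ near
$(t,x)$. For a supersolution, the conditions $W(T,\cdot)\leq\Phi$ and
$\phi\geq W$ and the differential inequality are reversed. A viscosity solution
is both a subsolution and a supersolution.
\end{definition}

\begin{remark}\label{tests}
In \cite{Li}, the test functions lie above or below $W$ everywhere and belong
to $C_{Lip}^{1,2}$, the class of $C^{1,2}$ functions whose derivatives are
Lipschitz. We verify that version for $V$. It implies Definition \ref{visc}
whenever $|W|\leq c(1+|x|^2)$: replace a local test function $\phi$ by
$\beta\phi\pm(1-\beta)c(1+|x|^2)$, where $\beta$ is a smooth cut-off equal to
$1$ near the point. So the theorem below also gives existence, and uniqueness
among functions of quadratic growth, in the sense of \cite{Li}.
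\end{remark}

\begin{theorem}\label{hjbthm}
Assume (H1)--(H3), and let $\ell(x)=\log(e+|x|^2)$. Then $V$ is a viscosity
solution of \eqref{hjb}. It is the only viscosity solution $W$ that satisfies
\begin{equation}\label{growth}
|W(t,x)|\leq\exp(K\ell(x)^2)\quad\text{on }[0,T]\times\R^n\text{ for some }K>0.
\end{equation}
In particular, it is the only one of polynomial growth.
\end{theorem}

\begin{proof}
\emph{Existence.} By \eqref{Vlip} and Proposition \ref{time}, $V$ is continuous
and has quadratic growth. Fix $(t,x)$ with $t<T$, and $\phi\in C_{Lip}^{1,2}$.
Set
\begin{align*}
\Lambda(s,y,a)&=\partial_t\phi(s,y)
+\langle\partial_x\phi(s,y),b(s,y,a)\rangle+f(s,y,a),\\
\Gamma(s,y,a)&=F(s,y,\partial_x\phi(s,y),\partial_{xx}^2\phi(s,y),a),\\
\mu&=\min_{a\in U}\{\Lambda(t,x,a)+G(\Gamma(t,x,a))\}.
\end{align*}
Thus $\mu$ is the value of
$\partial_t\phi+\cH(t,x,\partial_x\phi,\partial_{xx}^2\phi)$ at $(t,x)$. For
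$v\in\cU^t[t,t+\delta]$ and $X=X^{t,x,v}$, It\^o's formula under each
$P\in\cP$ gives
\begin{align*}
&\E\big[\phi(t+\delta,X_{t+\delta})+R_{t+\delta}^{t,x,v}\big]-\phi(t,x)\\
&\qquad=\E\Big[\int_t^{t+\delta}\Lambda(s,X_s,v_s)ds
+\frac12\int_t^{t+\delta}\Gamma_{ij}(s,X_s,v_s)d\langle B^i,B^j\rangle_s\Big].
\end{align*}
By (H1), (H2) and the compactness of $U$, the values of $\Lambda$ and $\Gamma$
at $(s,y,a)$ and at $(t,x,a)$ differ by at most
$C_{x,\phi}(1+|y|^2)|y-x|+o(1)$ as $s\downarrow t$, uniformly in $y$ and $a$.
By Theorem \ref{sdeest}, we may therefore replace $(s,X_s)$ by $(t,x)$ on the
right, with an error $o(\delta)$ that is uniform in $v$. By \eqref{K} with
$\eta_s=\Gamma(t,x,v_s)$, the resulting expectation is at least $\mu\delta$,
with equality when $v$ is a constant that attains the minimum defining $\mu$.
Hence
\[
\inf_{v\in\cU^t[t,t+\delta]}
\E\big[\phi(t+\delta,X_{t+\delta}^{t,x,v})+R_{t+\delta}^{t,x,v}\big]-\phi(t,x)
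=\mu\delta+o(\delta).
\]
Suppose that $\phi(t,x)=V(t,x)$. By Theorem \ref{dpp}, the left-hand side is
nonnegative if $\phi\geq V$ and nonpositive if $\phi\leq V$. So $\mu\geq0$ in
the first case and $\mu\leq0$ in the second, as required.

\emph{Uniqueness.} We double the variables as in \cite{CIL}, using a barrier of
the type introduced in \cite{BBP}. Let $V_1$ be a subsolution and $V_2$ a
supersolution, both satisfying \eqref{growth}. It is enough to show that
$V_1\leq V_2$. The linear growth of $b$, $h_{ij}$, $\sigma$ gives
\[
|\cH(t,x,p+p',A+A')-\cH(t,x,p,A)|
\leq N(x,p',A'):=C\big((1+|x|)|p'|+(1+|x|^2)|A'|\big).
\]
For $t>t_0$, let $q(t)=1/(\lambda(t-t_0))$ and $\chi(t,x)=\exp(q(t)\ell(x)^2)$.
Then $\partial_t\chi=-\lambda q^2\ell^2\chi$. Since $\ell\geq1$, and
$(1+|x|)|\partial_x\ell|$ and $(1+|x|^2)|\partial_{xx}^2\ell|$ are bounded, we
have $N(x,\partial_x\chi,\partial_{xx}^2\chi)\leq Cq^2\ell^2\chi$ where
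$q\geq1$. So we can fix $\lambda$, independently of $t_0$, such that
\begin{equation}\label{barrier}
\partial_t\chi+N(x,\partial_x\chi,\partial_{xx}^2\chi)\leq-1
\quad\text{where }q\geq1.
\end{equation}

Suppose that $V_1\leq V_2$ at a time $t_1\leq T$, and let $t_0\in[0,t_1)$
satisfy $t_1-t_0\leq1/(\lambda(K+1))$. Then $q\geq K+1$ on $(t_0,t_1]$. For
$\varepsilon>0$, put $W_1=V_1-\varepsilon\chi$ and $W_2=V_2+\varepsilon\chi$.
By \eqref{barrier}, they satisfy $\partial_tW_1+\cH\geq\varepsilon$ and
$\partial_tW_2+\cH\leq-\varepsilon$ on $(t_0,t_1)\times\R^n$ in the viscosity
sense. By \eqref{growth}, $W_1$ and $-W_2$ tend to $-\infty$ uniformly as
$|x|\to\infty$ or $t\downarrow t_0$.

Assume that $W_1>W_2$ somewhere in $(t_0,t_1]\times\R^n$. For $\alpha>0$, let
$(t,x,y)$ maximize
\[
W_1(t,x)-W_2(t,y)-\tfrac\alpha2|x-y|^2,
\]
and let $M_\alpha$ be the maximum. The maximizers stay in a compact subset of
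$(t_0,t_1]\times\R^{2n}$, and $M_\alpha$ decreases to a positive limit as
$\alpha\to\infty$. Hence $\alpha|x-y|^2\leq4(M_{\alpha/2}-M_\alpha)\to0$, and
$t<t_1$ for large $\alpha$. At such an interior maximum, the parabolic
Crandall--Ishii lemma (Theorem 8.3 in \cite{CIL}) provides
$A,A'\in\mathbb{S}_n$ such that, with $p=\alpha(x-y)$,
\begin{gather*}
\langle Az,z\rangle-\langle A'z',z'\rangle\leq3\alpha|z-z'|^2
\quad\text{for all }z,z'\in\R^n,\\
2\varepsilon\leq\cH(t,x,p,A)-\cH(t,y,p,A').
\end{gather*}
The first inequality and (H1) give, for every $a\in U$,
\[
\sigma(t,x,a)^TA\sigma(t,x,a)-\sigma(t,y,a)^TA'\sigma(t,y,a)
\leq3\alpha L^2|x-y|^2I_d.
\]
As $G$ is monotone and sublinear, the second inequality then yields
\[
2\varepsilon\leq C\big(\alpha|x-y|^2+(1+|x|+|y|)|x-y|\big)\to0,
\]
which is impossible. So $W_1\leq W_2$. Letting $\varepsilon\downarrow0$ and
using continuity, we get $V_1\leq V_2$ on $[t_0,t_1]\times\R^n$. Starting from
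$t_1=T$, finitely many such intervals cover $[0,T]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBP} G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic
differential equations and integral-partial differential equations,
Stochastics Stochastics Rep., 60 (1997), 57--83.

\bibitem{BY} E. Bayraktar, S. Yao, A weak dynamic programming principle for
zero-sum stochastic differential games with unbounded controls,
arXiv:1210.2788 (2012).

\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity
solutions of second order partial differential equations, Bull. Amer. Math.
Soc., 27 (1992), 1--67.

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to
a sublinear expectation: application to $G$-Brownian motion paths, Potential
Anal., 34 (2011), 139--161.

\bibitem{FS} W. H. Fleming, P. E. Souganidis, On the existence of value
functions of two-player, zero-sum stochastic differential games, Indiana Univ.
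Math. J., 38 (1989), 293--314.

\bibitem{HJ} M. Hu, S. Ji, Dynamic programming principle for stochastic
recursive optimal control problem driven by a $G$-Brownian motion, Stochastic
Process. Appl., 127 (2017), 107--134; arXiv:1410.3538.

\bibitem{HJL} M. Hu, S. Ji, X. Li, Dynamic programming principle and
Hamilton-Jacobi-Bellman equation under nonlinear expectation, ESAIM Control
Optim. Calc. Var., 28 (2022), article 25; arXiv:2106.02814.

\bibitem{HWZ} M. Hu, F. Wang, G. Zheng, Quasi-continuous random variables and
processes under the $G$-expectation framework, Stochastic Process. Appl., 126
(2016), 2367--2387; arXiv:1410.3207.

\bibitem{Li} X. Li, Dynamic programming principle for stochastic optimal
control problem under degenerate $G$-expectation, arXiv:2210.09869 (2022).

\bibitem{LL} X. Li, X. Li, $G$-capacity under degenerate case and its
application, arXiv:2109.07860 (2021).

\bibitem{Neveu} J. Neveu, Discrete-Parameter Martingales, North-Holland (1975).

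\bibitem{NvH} M. Nutz, R. van Handel, Constructing sublinear expectations on
path space, Stochastic Process. Appl., 123 (2013), 3100--3121.

\bibitem{P2019} S. Peng, Nonlinear Expectations and Stochastic Calculus under
Uncertainty, Springer (2019).

\bibitem{RY} D. Revuz, M. Yor, Continuous Martingales and Brownian Motion, 3rd
ed., Springer (1999).

\bibitem{WZ} F. Wang, G. Zheng, Some sample path properties of $G$-Brownian
motion, arXiv:1407.0211 (2014).

\end{thebibliography}

\end{document}
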